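\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{tcolorbox}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Tight Dependency Guarantees for Semirobust Subnetworks\\ with Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subnetwork of a deep neural network is {\it semirobust} if some classifier applied to its output withstands adversarial perturbations. Craig, Andle, Nowak and Yasaei Sekeh gave conditions under which semirobustness passes to later layers. Besides a dependency between layers, their conditions require that each later layer already carry a classifier better than the previous one. We prove a guarantee that uses dependency alone. Let $r$ be the robust error of a classifier on the early subnetwork. Let $\eps$ be the largest Hellinger information, over all attacks, between its prediction and the label given a later layer. Then {\it the optimal robust error $R$ at that layer satisfies $\frac12\sqrt{\eps}\le\sqrt{R}\le\sqrt{r}+14\sqrt{\eps}$}. This holds for deterministic classifiers, every data distribution, every depth and every number of classes $K$, and the upper bound is optimal apart from the value of the constant. Existing minimax and rounding results lead to a bound that multiplies $r$ by $2-2/K$ even when no information is lost, and our theorem removes this factor. We also give exact bounds for two classes and for a dependency measure based on conditional entropy, together with ReLU networks that attain them.
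\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) that classify natural inputs accurately can be misled by very small changes to those inputs~\cite{szegedy}. Adversarial training~\cite{madry} reduces this vulnerability, but it is costly. It is therefore useful to know when robustness obtained in one part of a network is still available in the rest.

Starting from the robust features of~\cite{ilyas}, Craig et al.~\cite{craig} call a subnetwork semirobust if some function of its output stays correlated with the label under attack. Their main result~\cite[Theorem~2]{craig} carries semirobustness from an early subnetwork to the later layers under two assumptions. The first is a lower bound on the class-conditional mutual information (MI) of consecutive layers. The second requires the classifier on each layer to be better correlated with the label than the classifier on the layer before. The second assumption supplies the classifiers that one would like to construct, and the first is not sufficient without it. This leaves open which dependency between layers preserves robustness, and how much robustness it preserves.

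In this paper we answer both questions up to a universal constant. The relevant quantity is the label information that the early prediction has and the later layer lacks. The main obstacle appears with three or more classes. Deterministic classifiers then satisfy no minimax theorem: a layer can admit a good classifier for each attack and no equally good classifier for all attacks at once~\cite{veldt,zhang}. We overcome this by comparing several related attacks, and we obtain the following principle.

\begin{center}
\begin{tcolorbox}
\textit{If no attack makes the later layers lose more than $\eps$ of the label information in a subnetwork, then the square root of the optimal robust error grows by at most $14\sqrt{\eps}$, whatever the depth and the number of classes.}
\end{tcolorbox}
\end{center}

\paragraph{Contributions} (1) We {\bf prove a semirobustness guarantee from dependency alone}, with no assumption on the classifiers of later layers, and we prove a converse (Theorems~\ref{thm.main} and~\ref{thm.layers}). (2) We {\bf determine the exact bounds} for two classes and for conditional entropy (Theorems~\ref{thm.binary} and~\ref{thm.entropy}). (3) We {\bf construct ReLU networks} which show that the bounds are tight and that two natural variants of our assumption are not sufficient.

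\section{Subnetwork Robustness}
\paragraph{Notations}
The input space $\mathcal{X}\subseteq\mathbb{R}^d$ is closed, and the label set is $\mathcal{Y}=\{1,\ldots,K\}$ with $K\ge2$. The pair $(\X,Y)$ has an arbitrary Borel distribution $\D$ on $\Omega=\mathcal{X}\times\mathcal{Y}$. The perturbation sets $S_x\subseteq\mathbb{R}^d$ are nonempty and uniformly bounded, and $\Lambda=\{(x,y,\delta):(x,y)\in\Omega,\ \delta\in S_x\}$ is closed. Closed norm balls of a fixed radius are the usual example. The layers $f^{(l)}:\mathcal{L}_{l-1}\to\mathcal{L}_l$, $l=1,\ldots,n$, are continuous maps between Euclidean spaces, with $\mathcal{L}_0=\mathbb{R}^d$. We write $F^{(j)}=f^{(j)}\circ\cdots\circ f^{(1)}$ and split the network into $f_a=F^{(a)}$ and the subnetwork $f_b$ of layers $a+1,\ldots,n$. A {\it readout} of layer $j$ is a Borel map $G:\mathcal{L}_j\to\mathcal{Y}$. For labels, $y\cdot y'$ means $1$ if $y=y'$ and $-1$ otherwise, which is the ordinary product when two classes are coded as $\pm1$. Shannon entropy $H$ and Shannon MI $I$ are measured in nats, and $H_2$ is the binary entropy function.

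\begin{definition}\label{def.semi}
{\rm (Semirobust Subnetwork~\cite{craig})} $F^{(j)}$ is $\gamma$-semirobust if it has a readout $G$ with
\[
\E_{(\X,Y)\sim\D}\Big[\inf_{\delta\in S_{\X}}Y\cdot G\big(F^{(j)}(\X+\delta)\big)\Big]\ge\gamma .
\]
We call $f_b$ $\gamma$-semirobust if $F^{(a+1)},\ldots,F^{(n)}$ all are.
\end{definition}

The expectation equals $1-2\err_j(G)$, where
\[
\err_j(G)=\D\big\{(x,y):G(F^{(j)}(x+\delta))\ne y\text{ for some }\delta\in S_x\big\}.
\]
This set is analytic, so it is measurable for the completion of $\D$. Put $R_j=\inf_G\err_j(G)$. Then $F^{(j)}$ is $\gamma$-semirobust for every $\gamma<1-2R_j$ and for no $\gamma>1-2R_j$. Composing a readout with a layer shows that $R_j$ is nondecreasing in $j$.

\begin{definition}\label{def.attack}
{\rm (Attack)} An attack is a joint distribution of $(\X,Y,\delta)$ on $\Lambda$ under which $(\X,Y)\sim\D$. Under a given attack we write $h_j=F^{(j)}(\X+\delta)$.
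\end{definition}

Thus the perturbation may depend on the sample and may be random. Throughout, we fix a readout $G_a$ of layer $a$ and put
\[
r=\err_a(G_a),\qquad V=G_a(h_a).
\]

Theorem~2 of~\cite{craig} starts from a readout $G_a$ that certifies $\gamma_a$-semirobustness, and concludes that $f_b$ is $\gamma_b$-semirobust for $\gamma_b\le\gamma_a+\sum_{j>a}\rho_j$. It assumes readouts $G_j$ and constants $\rho_j,U_j\ge0$ such that, for every perturbation and every $j>a$,
\begin{align*}
&{\bf A1}:\quad I(h_{j-1};h_j\mid Y)\ge\rho_j,\\
&{\bf A2}:\quad \E\left[\frac{p(h_{j-1},h_j\mid Y)}{p(h_{j-1}\mid Y)\,p(h_j\mid Y)}\right]\le U_j
\quad\text{and}\quad
\E\big[Y\cdot G_j(h_j)-Y\cdot G_{j-1}(h_{j-1})\big]\ge1+U_j .
\end{align*}
For readouts with values in $\mathcal{Y}$, as in Definition~\ref{def.semi}, these assumptions cover only a degenerate case.

\begin{proposition}\label{prop.old}
If {\bf A1} and {\bf A2} hold at layer $j$ under some attack, then $\rho_j=0$, and $G_{j-1}(h_{j-1})\ne Y=G_j(h_j)$ almost surely under that attack.
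\end{proposition}

In particular $\gamma_a+\sum_{j>a}\rho_j\le-1$, a level that every readout achieves. Allowing real-valued readouts makes {\bf A2} easier to satisfy. However, Jensen's inequality gives $\rho_j\le\ln U_j<1+U_j$, so {\bf A2} then assumes a larger gain in correlation, for each perturbation, than the gain that is concluded. In the next section we dispense with {\bf A2}. All proofs are in Appendix~\ref{app}.

\subsection{Semirobustness guarantees}
\paragraph{Dependency Deficit:} The framework of~\cite{craig} allows MI to be generated by any convex function $g$ with $g(1)=0$. We take $g(t)=(\sqrt t-1)^2$. For a nonnegative $K\times K$ matrix $m$ with row sums $m_{y\bullet}$, column sums $m_{\bullet v}$ and total $|m|$, let
\[
\Hel(m)=\sum_{y,v}\Big(\sqrt{m_{yv}}-\sqrt{m_{y\bullet}m_{\bullet v}/|m|}\Big)^2,\qquad\Hel(0)=0 .
\]
Note that $\Hel(cm)=c\,\Hel(m)$ for $c\ge0$. The {\it dependency deficit} of layer $j$ and its Shannon analogue are
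\[
\eps_j=\sup_{\rm attacks}\E\big[\Hel(P_{YV\mid h_j})\big],\qquad
\iota_j=\sup_{\rm attacks}I(Y;V\mid h_j),
\]
where $P_{YV\mid h_j}$ is the conditional distribution of $(Y,V)$ given $h_j$. Both measure what the prediction $V$ still reveals about the label once layer $j$ is known. Jensen's inequality gives $\sum_i p_i\ln(p_i/q_i)\ge-2\ln\sum_i\sqrt{p_iq_i}\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ for probability vectors $p$ and $q$. Hence
\begin{equation}\label{eq.HKL}
\eps_j\le\iota_j .
\end{equation}

\begin{theorem}\label{thm.main}
For every $K\ge2$, every readout $G_a$ and every $j>a$,
\[
\tfrac12\sqrt{\eps_j}\;\le\;\sqrt{R_j}\;\le\;\sqrt{r}+14\sqrt{\eps_j}.
\]
\end{theorem}

If $G_a$ is an optimal readout, then $r\le R_j$, so $r+\eps_j$ determines $R_j$ up to a universal factor. Section~\ref{sec.tight} shows that the upper bound is also of the right order for the increase $\sqrt{R_j}-\sqrt r$. To state the guarantee for consecutive layers, we replace {\bf A1} and {\bf A2} by one assumption.

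\medskip\noindent
{\bf Assumption D}: Under every attack, $I(Y;h_{j-1}\mid h_j)\le\kappa_j$.

\begin{theorem}\label{thm.layers}
Suppose that $f_a$ is $\gamma_a$-semirobust and that {\bf D} holds for $j=a+1,\ldots,n$. Then $f_b$ is $\gamma_b$-semirobust for every
\[
\gamma_b<1-\Big(\sqrt{1-\gamma_a}+20\sqrt{\kappa_{a+1}+\cdots+\kappa_n}\Big)^2 .
\]
\end{theorem}

The quantity in {\bf D} is at most $\ln K$, even for continuous activations. If $h_{j-1}$ takes finitely many values, it is also at most $H(h_{j-1}\mid h_j)$. In that case {\bf D} follows if, under every attack, consecutive layers have MI
\begin{equation}\label{eq.MIthreshold}
I(h_{j-1};h_j)\ge H(h_{j-1})-\kappa_j .
\end{equation}
The conclusion involves a readout even at $j=n$. This is unavoidable, because permuting the output coordinates of a network does not change any MI.

Theorem~\ref{thm.main} rests on two lemmas. The first is a version of the known minimax theorem for probabilistic classifiers~\cite{bhagoji19,pydi,trillos,dai}. For a finite Borel measure $\mu$ on $\Omega$, let $\mathcal{A}(\mu)$ be the set of Borel measures on $\Lambda$ with marginal $\mu$. For $\alpha\in\mathcal{A}(\mu)$, let $e(\alpha)=\inf_G\alpha\{G(h_j)\ne Y\}$ be the Bayes error of layer $j$. Let $\mathcal{P}$ be the set of continuous maps from $\mathcal{L}_j$ to the probability simplex on $\mathcal{Y}$. For $p\in\mathcal{P}$ put $t_p(x,y)=\min_{\delta\in S_x}p_y(F^{(j)}(x+\delta))$.

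\begin{lemma}\label{lem.minimax}
For every finite Borel measure $\mu$ on $\Omega$,
\[
\inf_{p\in\mathcal{P}}\int(1-t_p)\,d\mu=\max_{\alpha\in\mathcal{A}(\mu)}e(\alpha).
\]
\end{lemma}

The second lemma concerns confusion matrices, with labels as rows and predictions as columns. Let
\[
\gap(m)=\tr m-\max_y m_{y\bullet}
\]
be the advantage of the prediction over the best constant guess. For a probability vector $\lambda$ on $\mathcal{Y}$, define
\[
u(\lambda)=\sum_{y\ne v}\lambda_y\lambda_v,\qquad
L_\lambda(m)=\sum_{y\ne v}\sqrt{\lambda_y\lambda_v}\,\Big(\sqrt{m_{yy}m_{vv}}-\sqrt{m_{yv}m_{vy}}\Big),
\]
where both sums run over ordered pairs.

\begin{lemma}\label{lem.matrix}
Let $m$ be a nonnegative $K\times K$ matrix and $\lambda$ a probability vector.
\begin{enumerate}
\item[(i)] If $|m|\le1$, then $L_\lambda(m)^2\le2\,u(\lambda)\,\Hel(m)$.
\item[(ii)] Suppose that $m_{yy}=\lambda_y\tr m$ for all $y$, and that $m=A+B+C$ with $A,B,C$ nonnegative and $B$ diagonal. Let $C^\circ$ be $C$ with its diagonal set to zero. Then
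\[
\gap(A+2B)\le\tfrac13L_\lambda(m)-\tfrac43L_\lambda\big(m-\tfrac34B\big)+2L_\lambda\big(m-\tfrac34C^\circ\big).
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Intuition:} Rounding a probabilistic classifier to a readout can nearly double its error. The doubling affects only those samples that the attacker can move between different activations of layer $j$. We therefore count the immovable samples once (the matrix $A$), count twice the movable samples on which $G_a$ is robustly correct ($B$), and give up on the other movable samples ($C$). This bounds $R_j-r$ by the average of $\gap(A+2B)$. The matrix $A+2B$ need not come from an attack, so the deficit does not control it directly. However, the attacker can withdraw movable samples from a random set of activations. On average this produces the matrices $m-\frac34B$ and $m-\frac34C^\circ$, and Lemma~\ref{lem.matrix} extrapolates from them to $A+2B$.

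\medskip\noindent
{\bf Question:} Theorem~\ref{thm.main} is sharp up to a constant. Can the largest possible value of $R_j$ be found exactly? The next section does so in two cases.

\subsection{Further Theoretical Insights}
With two classes rounding costs nothing, and the whole trade-off can be computed.

\begin{theorem}\label{thm.binary}
Let $K=2$ and $j>a$. If $R_j>r$, then
\[
2R_j\left(\ln2-H_2\Big(\frac{r}{2R_j}\Big)\right)\le\iota_j .
\]
Consequently $\sqrt{R_j}\le\sqrt r+\sqrt{\iota_j}$. Every pair of values $0\le r<R_j\le\frac12$ occurs in a network for which the displayed inequality is an equality.
\end{theorem}

For general $K$ there is an exact bound in terms of the larger quantity
\[
\eta_j=\sup_{\rm attacks}H(V\mid h_j)\ge\iota_j ,
\]
which measures how far $I(V;h_j)$ can fall below its ceiling $H(V)$.

\begin{theorem}\label{thm.entropy}
For every $K\ge2$ and $j>a$,
\[
R_j\le r+\Big(1-\frac1K\Big)\frac{\eta_j}{\ln2}.
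\]
Every pair of values $0\le r\le R_j\le1-\frac1K$ occurs in a network for which equality holds.
\end{theorem}

Suppose that $h_a$ takes finitely many values and that (\ref{eq.MIthreshold}) holds for all $j>a$. Then $H(V\mid h_n)\le H(h_a\mid h_n)=\sum_{j>a}H(h_{j-1}\mid h_j)\le\sum_{j>a}\kappa_j$. Hence $f_b$ is $\gamma_b$-semirobust for every
\[
\gamma_b<\gamma_a-\frac{2-2/K}{\ln2}\sum_{j>a}\kappa_j .
\]
Theorems~\ref{thm.binary} and~\ref{thm.entropy} do not need Lemma~\ref{lem.matrix}. They combine Lemma~\ref{lem.minimax} with a known rounding scheme and classical entropy inequalities.

\section{Examples and Analysis}
\subsection{Setup}
Each example has $d=1$, $S_x=[-1,1]$, $a=1$ and $n=2$. There are finitely many inputs, placed at distinct multiples of $3$, so their intervals $x+S_x$ are disjoint. Unless stated otherwise, $f^{(1)}$ is the identity. We prescribe a map affinely on each interval and interpolate linearly between intervals, so all the maps can be computed by ReLU networks.

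\subsection{Tightness of the Bounds}\label{sec.tight}
\paragraph{Merged Predictions:} Fix $0\le r<R\le\frac12$. The input $x_0$ has mass $1-2R$ and label $1$. For $i=1,2$, the input $x_i$ has mass $R$, and its label is $i$ with probability $1-r/(2R)$ and $3-i$ otherwise. On the intervals of $x_0,x_1,x_2$, let $G_1$ take the values $1,1,2$ and let $f^{(2)}$ take the values $0,1,1$. Then $\err_1(G_1)=R_1=r$ and $R_2=R$. The distribution of $(Y,V,h_2)$ does not depend on the attack, and
\[
\iota_2=2R\Big(\ln2-H_2\Big(\frac r{2R}\Big)\Big).
\]
This is equality in Theorem~\ref{thm.binary}. Since $\ln2-H_2(s)\le(1-2s)^2$, we also have $\iota_2\le2(R-r)^2/R\le8(\sqrt R-\sqrt r)^2$. Therefore
\[
\sqrt{R_2}\ge\sqrt r+\sqrt{\iota_2/8}\ge\sqrt r+\sqrt{\eps_2/8}.
\]
The example is valid for every $K$, since labels may be left unused. Thus only the constant in the upper bound of Theorem~\ref{thm.main} can be improved in this range of $r$ and $R$, even if $\eps_j$ is replaced by $\iota_j$.

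\paragraph{Crossing Segments:} This example realizes the complete conflict graph used in~\cite{veldt,zhang}. Fix $\sigma,\tau\ge0$ with $\sigma+\tau\le1$. For $i=1,\ldots,K$, the input $x_i$ has mass $\tau/K$ and label $i$, and $G_1=i$ on its interval. The input $x_{K+1}$ has mass $\sigma$ and a uniformly random label. The input $x_0$ has the remaining mass and label $1$. On these last two intervals $G_1=1$.

The layer $f^{(2)}$ maps the intervals of $x_1,\ldots,x_K$ onto planar segments, such that any two cross at one point and no three share a point. It maps the other two intervals to two distinct points off the segments. A readout of layer $2$ can be robustly correct on one of $x_1,\ldots,x_K$ but not on two. At most two values of $V$ are compatible with any value of $h_2$. These two values are equally likely when each of $x_1,\ldots,x_K$ is sent to a uniformly chosen crossing on its segment. Hence
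\[
r=\Big(1-\frac1K\Big)\sigma,\qquad R_2=\Big(1-\frac1K\Big)(\sigma+\tau),\qquad\eta_2=\tau\ln2,
\]
which is equality in Theorem~\ref{thm.entropy}.

Now take $K\ge3$, $\sigma=0$ and $\tau>0$. Every attack has Bayes error at most $\tau/2<R_2$, so readouts satisfy no minimax theorem. Also $\iota_2=\tau\ln2<2R_2\ln2$, so the curve of Theorem~\ref{thm.binary} fails for more than two classes.

\subsection{Effects of Changing the Assumption}
\paragraph{Class-conditional MI:} Take $2M$ equally likely inputs $x_{y,i}$, where $y\in\{1,2\}$ is the label and $1\le i\le M$. Let $f^{(1)}$ equal $(y,i)\in\mathbb{R}^2$ on the interval of $x_{y,i}$, and let $f^{(2)}$ keep the second coordinate. Then $R_1=0$ and $R_2=\frac12$, while $I(h_1;h_2\mid Y)=\ln M$ under every attack. So {\bf A1} alone guarantees nothing beyond chance, however large $\rho_j$ is.

\paragraph{Deterministic Attacks:} Take one input of label $1$ and mass $\frac12$, whose interval $f^{(2)}$ maps onto $[-1,1]$. Take $M$ inputs of label $2$ and mass $1/(2M)$, whose intervals it maps to $M$ distinct points of $[-1,1]$. Let $G_1$ be correct on every interval, so $r=0$. A readout of layer $2$ fails either on the first input or on all the others, so $R_2=\frac12$. If $\delta$ is a function of $(\X,Y)$, the first input collides with at most one other input. Then $I(Y;h_1\mid h_2)\le H_2(1/(M+1))$, which tends to $0$ as $M$ grows. Assumption {\bf D} therefore cannot be restricted to deterministic attacks, and in particular not to constant perturbations.

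\section{Related Work}
The closest work is~\cite{craig}, from which we take the definition of semirobustness and the question of propagating it through MI. Other works study the robustness that a fixed representation permits. In~\cite{zhu}, worst-case MI between the input and the representation gives a lower bound on the robust error of every downstream classifier, with two-sided estimates for a Gaussian mixture. The bounds of~\cite{bhagoji23} come from collisions between perturbed samples in deep layers, and~\cite{nern} bounds the robustness of linear predictors by that of the underlying representation. Our upper bound applies to arbitrary distributions and is relative to the robustness of an earlier layer.

Without an attacker, replacing $Z$ by a function $W$ of $Z$ raises the Bayes error by at most $\sqrt{I(Y;Z\mid W)/2}$~\cite{xu,gyorfi}. Related bounds that improve when the Bayes error is small appear in~\cite{yang}, and~\cite{hellman} bounds the Bayes error by conditional entropy. Minimax theorems~\cite{bhagoji19,pydi,trillos,dai} transfer such inequalities to probabilistic classifiers under attack. Passing to deterministic classifiers costs a factor $2-2/K$, which is sharp. This factor goes back to vertex cover in $K$-colorable graphs~\cite{hochbaum}. It was established for edge-colored clustering in~\cite{veldt}, and for robust classification with countably supported data in~\cite{zhang}. Chaining these results gives
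\[
R_j\le\Big(2-\frac2K\Big)\Big(r+\sqrt{\iota_j/2}\Big).
\]
For $K\ge3$ and $r>0$ the right side does not approach $r$ as $\iota_j\to0$, and a sharper attack-free inequality would not change this. With ten classes and $r\ge\frac12$, the bound is no better than a constant guess even when $\iota_j=0$. To our knowledge, Theorem~\ref{thm.main} is the first bound in terms of lost label information that has coefficient one on $r$ for deterministic multiclass classifiers under attack. Its proof uses a rounding that is exact on some terms and loses a factor two on the others, an idea familiar from metric labeling~\cite{kleinberg}. The new steps are the withdrawal attacks and the extrapolation in Lemma~\ref{lem.matrix}.

\section{Conclusion}
\paragraph{Discussion}
Semirobustness passes from a subnetwork to later layers whenever those layers keep its label information under attack. The loss is of order $\sqrt{r\eps_j}+\eps_j$, with no further dependence on the dimension, the depth or the number of classes. In keeping with Definition~\ref{def.semi}, the guarantee concerns the existence of a readout. It does not assert that the readout is simple or that training finds it. The deficit is a supremum over attacks, so evaluating a few attacks does not certify it.

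\paragraph{Looking ahead}
We have not determined the best constant in Theorem~\ref{thm.main}, or the exact trade-off between $r$, $R_j$ and $\iota_j$ for $K\ge3$. It would also be valuable to have a version for linear or Lipschitz readouts, where even an injective layer can cause a loss of robustness.

\appendix
\section{Semirobustness Guarantees}\label{app}
We fix $j$ and abbreviate $F=F^{(j)}$, $W=h_j$, $R=R_j$ and $\eps=\eps_j$. We also fix a Borel set $E\subseteq\Omega$ with $\D(E)=1-r$ on which $G_a$ is correct for every perturbation. Thus $V=Y$ whenever $(\X,Y)\in E$. Every attack $\alpha$ satisfies
\begin{equation}\label{eq.basic}
\alpha\{V\ne Y\}\le r,\qquad e(\alpha)\le R .
\end{equation}

A Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selector~\cite[Theorem~18.18]{kechris}. If $\phi$ is continuous, then $\max_{\delta\in S_x}\phi(x,y,\delta)$ is upper semicontinuous in $(x,y)$, by our assumptions on $S_x$. The set of maximizers is therefore Borel with nonempty compact sections, and a maximizer can be chosen as a Borel function of $(x,y)$. The same holds for maxima over $S_x\times S_x$.

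\subsection{Proof of Proposition~\ref{prop.old}}
Let $P$ be the distribution of $(h_{j-1},h_j,Y)$. Let $Q$ have the same label distribution and class-conditional marginals, with the two layers independent given $Y$. The ratio in {\bf A2} is $\zeta=dP/dQ$, so $U_j\ge\E_P\zeta=\E_Q\zeta^2\ge1$. The variable $Y\cdot G_j(h_j)-Y\cdot G_{j-1}(h_{j-1})$ is at most $2$, and its mean is at least $1+U_j$. Hence it equals $2$ almost surely, which is the claim about the readouts, and $U_j=1$. Now $\E_Q\zeta^2=\E_Q\zeta=1$ forces $P=Q$, so {\bf A1} gives $\rho_j=0$. \qed

\subsection{Proof of Lemma~\ref{lem.minimax}}
We use Fan's minimax theorem~\cite{fan} in the following form. Let $\mathcal{A}$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal{P}$ be a nonempty convex set. If a real function $\Phi(\alpha,p)$ is concave and upper semicontinuous in $\alpha$ and convex in $p$, then $\inf_p\max_\alpha\Phi=\max_\alpha\inf_p\Phi$.

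The set $\mathcal{A}(\mu)$ is convex, and it is nonempty by Borel selection. It is tight because $\mu$ is tight and the perturbations are bounded. It is weakly closed, and hence weakly compact. The function
\[
\Phi(\alpha,p)=\int\big(1-p_y(F(x+\delta))\big)\,d\alpha
\]
is affine in each argument and weakly continuous in $\alpha$. Choosing a Borel maximizer $\delta$ gives $\max_\alpha\Phi(\alpha,p)=\int(1-t_p)\,d\mu$.

It remains to show that $\inf_p\Phi(\alpha,p)=e(\alpha)$. Let $\nu$ be the image of $\alpha$ under $W$, and let $q_y(w)$ be the conditional probability of $Y=y$ given $W=w$. Then
\[
\Phi(\alpha,p)=\int\Big(1-\sum_yq_yp_y\Big)d\nu\ge\int\Big(1-\max_yq_y\Big)d\nu=e(\alpha).
\]
Equality holds for the Borel map that puts mass one on the smallest label maximizing $q_y(w)$. This map is an $L^1(\nu)$ limit of continuous maps. Projecting these onto the simplex gives elements of $\mathcal{P}$ with the same limit. Fan's theorem now proves the lemma. \qed

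\subsection{Proof of Lemma~\ref{lem.matrix}}
{\bf Part (i).} The left side is homogeneous of degree two in $m$ and the right side of degree one, so it suffices to treat $|m|=1$. Let $M_{yv}=\sqrt{m_{yv}}$, and let $s_1\ge\cdots\ge s_K$ be the singular values of $M$. Then $\sum_is_i^2=1$. The numbers $\psi_{yv}=M_{yy}M_{vv}-M_{yv}M_{vy}$ are the principal $2\times2$ minors of $M$. By the Cauchy--Binet formula, the squares of all the $2\times2$ minors of $M$ sum to $\sum_{i<k}s_i^2s_k^2$. Therefore
\[
\sum_{y\ne v}\psi_{yv}^2\le2\sum_{i<k}s_i^2s_k^2=1-\sum_is_i^4\le1-s_1^4\le4(1-s_1).
\]
The vectors $(\sqrt{m_{y\bullet}})_y$ and $(\sqrt{m_{\bullet v}})_v$ have unit length, so
\[
s_1\ge\sum_{y,v}\sqrt{m_{y\bullet}}\,M_{yv}\sqrt{m_{\bullet v}}=1-\tfrac12\Hel(m).
\]
Hence $\sum_{y\ne v}\psi_{yv}^2\le2\Hel(m)$. The Cauchy--Schwarz inequality gives $L_\lambda(m)^2\le u(\lambda)\sum_{y\ne v}\psi_{yv}^2$, which proves (i).

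\medskip\noindent
{\bf Part (ii).} For a nonnegative matrix $z$, write $L_\lambda(z)=P(z)-Q(z)$ and define $\ell(z)$ by
\[
P(z)=\sum_{y\ne v}\sqrt{\lambda_y\lambda_vz_{yy}z_{vv}},\qquad
Q(z)=\sum_{y\ne v}\sqrt{\lambda_y\lambda_vz_{yv}z_{vy}},\qquad
\ell(z)=\sum_y(1-\lambda_y)z_{yy}.
\]
Here $P$ and $\ell$ depend only on the diagonal, and $Q$ only on the other entries. The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq.amgm}
P(z)\le\sum_{y\ne v}\frac{\lambda_vz_{yy}+\lambda_yz_{vv}}2=\ell(z),\qquad
Q(z)\le\sum_{y\ne v}\lambda_yz_{yv}.
\end{equation}
The hypothesis on $\lambda$ gives $P(m)=\ell(m)$. Since a maximum is at least an average,
\[
\gap(z)\le\tr z-\sum_y\lambda_yz_{y\bullet}=\ell(z)-\sum_{y\ne v}\lambda_yz_{yv}\le\ell(z)-Q(z).
\]
Take $z=A+2B$. Using $\ell(A+B)\le\ell(m)=P(m)$ and $Q(A+2B)=Q(A)$, we get
\begin{equation}\label{eq.three}
\gap(A+2B)\le L_\lambda(m)+\ell(B)+\big(Q(m)-Q(A)\big).
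\end{equation}

We bound the last two terms separately. By (\ref{eq.amgm}),
\[
L_\lambda\big(m-\tfrac34B\big)\le\ell(m)-\tfrac34\ell(B)-Q(m)=L_\lambda(m)-\tfrac34\ell(B),
\]
and so
\begin{equation}\label{eq.diag}
\ell(B)\le\tfrac43\Big(L_\lambda(m)-L_\lambda\big(m-\tfrac34B\big)\Big).
\end{equation}
Next, each term of $Q(A+s^2C)$ has the form $\sqrt{c_0+c_1s^2+c_2s^4}$ with $c_0,c_1,c_2\ge0$. This is the Euclidean norm of $(\sqrt{c_0},\sqrt{c_1}\,s,\sqrt{c_2}\,s^2)$. The coordinates are nonnegative and convex in $s\in[0,1]$, so the norm is convex there. Comparing $s=0,\frac12,1$ gives $2Q(A+\frac14C)\le Q(A)+Q(m)$. Therefore
\begin{equation}\label{eq.off}
Q(m)-Q(A)\le2\Big(Q(m)-Q\big(A+\tfrac14C\big)\Big)=2\Big(L_\lambda\big(m-\tfrac34C^\circ\big)-L_\lambda(m)\Big).
\end{equation}
Substituting (\ref{eq.diag}) and (\ref{eq.off}) into (\ref{eq.three}) proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm.main}}
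We begin with the lower bound. Let $(Y,V)$ have distribution $m$, and let $Y'$ be distributed as $Y$ and independent of $(Y,V)$. The pairs $(Y,V)$ and $(Y',V)$ couple $m$ with the product of its marginals. Hence
\[
\Hel(m)\le\sum_{y,v}|m_{yv}-m_{y\bullet}m_{\bullet v}|\le2\Pr(Y\ne Y')=2\Big(1-\sum_ym_{y\bullet}^2\Big)\le4\Big(1-\max_ym_{y\bullet}\Big).
\]
Apply this to $m=P_{YV\mid W}$ under an attack $\alpha$ and average. The result is at most $4e(\alpha)\le4R$, so $\eps\le4R$. The upper bound takes five steps.

\paragraph{Step 1: Splitting the samples.}
Choose Borel maps $\delta_1(x),\delta_2(x)\in S_x$ that maximize $\|F(x+\delta_1)-F(x+\delta_2)\|$. Let $\Omega_0$ be the set of $(x,y)$ for which this maximum is zero. On $\Omega_0$ the activation $W$ does not depend on the perturbation. Put
\[
\Omega_1=E\setminus\Omega_0,\qquad\Omega_2=\Omega\setminus(E\cup\Omega_0),\qquad\mu=\D|_{\Omega_0}+2\,\D|_{\Omega_1}.
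\]
The Borel sets $\Omega_0,\Omega_1,\Omega_2$ partition $\Omega$, and
\begin{equation}\label{eq.r}
r=\D(\Omega_2)+\D(\Omega_0\setminus E).
\end{equation}

\paragraph{Step 2: Rounding.}
Fix $p\in\mathcal{P}$. For each $w$, list first the smallest label that maximizes $p_y(w)$, and then the other labels in increasing order. Cut $[0,1)$ into consecutive half-open intervals of lengths $p_y(w)$ in that order. Let $G_\theta(w)$ be the label whose interval contains $\theta$. This map is Borel in $(\theta,w)$. Draw one $\theta$ uniformly from $[0,1)$ and use it for all $w$.

A sample in $\Omega_0$ reaches one activation, so $G_\theta$ fails on it with probability $1-t_p$. Consider a sample $(x,y)\in\Omega_1$. If $t_p(x,y)>\frac12$, then $y$ is listed first at every activation that the sample can reach. In that case $G_\theta$ is correct for all its perturbations whenever $\theta<t_p(x,y)$. So failure is contained in the Borel event $\{t_p\le\frac12\}\cup\{\theta\ge t_p\}$, which has probability at most $2(1-t_p)$. By Fubini's theorem,
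\[
R\le\D(\Omega_2)+\int(1-t_p)\,d\mu .
\]
Take the infimum over $p$. Lemma~\ref{lem.minimax} gives $\alpha^*\in\mathcal{A}(\mu)$ with
\begin{equation}\label{eq.round}
R\le\D(\Omega_2)+e(\alpha^*).
\end{equation}

\paragraph{Step 3: A base attack.}
Define a measure $\alpha$ that equals $\alpha^*$ over $\Omega_0$ and $\frac12\alpha^*$ over $\Omega_1$. Over $\Omega_2$ it has marginal $\D|_{\Omega_2}$ and uses $\delta=\delta_1(x)$. The full marginal is $\D$, so $\alpha$ is an attack. Let $\nu$ be the distribution of $W$ under $\alpha$, and fix a regular conditional distribution $\alpha_w$ given $W=w$. Set
\[
A_{yv}(w)=\alpha_w\{(\X,Y)\in\Omega_0,\ Y=y,\ V=v\},
\]
and define $B(w)$ and $C(w)$ in the same way from $\Omega_1$ and $\Omega_2$. Then $m=A+B+C$ is the conditional distribution of $(Y,V)$. The matrix $B$ is diagonal because $\Omega_1\subseteq E$.

Under $\alpha^*$, the triple $(Y,V,W)$ has the matrix-valued density $A+2B$ with respect to $\nu$. Hence
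\[
e(\alpha^*)=\int\Big(|A+2B|-\max_y(A+2B)_{y\bullet}\Big)d\nu=\int\gap(A+2B)\,d\nu+\int\big(|A|-\tr A\big)\,d\nu .
\]
The last integral equals $\alpha\{(\X,Y)\in\Omega_0,\ V\ne Y\}$, which is at most $\D(\Omega_0\setminus E)$. With (\ref{eq.r}) and (\ref{eq.round}) this gives
\begin{equation}\label{eq.gap}
R-r\le\int\gap(A+2B)\,d\nu .
\end{equation}

Let $\lambda_y(w)=m_{yy}(w)/\tr m(w)$, with $\lambda(w)=(1,0,\ldots,0)$ where the trace is zero. This $\lambda$ stays fixed for the rest of the proof. Put
\[
\bar u=\int u(\lambda)\,d\nu,\qquad\Theta=\sqrt{2\eps\bar u}.
\]
We have $\int\Hel(m)\,d\nu\le\eps$, so Lemma~\ref{lem.matrix}(i) and Cauchy--Schwarz give
\begin{equation}\label{eq.L0}
\int L_\lambda(m)\,d\nu\le\Theta .
\end{equation}

\paragraph{Step 4: Withdrawal attacks.}
We claim that
\begin{equation}\label{eq.L12}
\int L_\lambda\big(m-\tfrac34B\big)\,d\nu\ge-2\Theta,\qquad
\int L_\lambda\big(m-\tfrac34C^\circ\big)\,d\nu\le2\Theta .
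\end{equation}
Draw $(\X,Y,\delta)$ from $\alpha$. Outside $\Omega_0$, let $\widetilde\delta=\delta_1(\X)$ if $F(\X+\delta_1(\X))\ne W$, and let $\widetilde\delta=\delta_2(\X)$ otherwise. Then $\widetilde W=F(\X+\widetilde\delta)$ differs from $W$. We treat both claims together, letting the event $\mathcal{N}$ and the matrix $N$ be
\[
\mathcal{N}=\{(\X,Y)\in\Omega_1\},\ \ N=B,\qquad\text{or}\qquad
\mathcal{N}=\{(\X,Y)\in\Omega_2,\ V\ne Y\},\ \ N=C^\circ .
\]
In both cases $N_{yv}(w)=\alpha_w(\mathcal{N}\cap\{Y=y,V=v\})$.

For a Borel set $T\subseteq\mathcal{L}_j$, form a new attack by replacing $\delta$ with $\widetilde\delta$ on the event $\mathcal{N}\cap\{W\in T,\ \widetilde W\notin T\}$. Every sample that is moved leaves $T$, and none enters it. Over $T$, the new distribution of $(Y,V,W)$ therefore has density $m-N_T$ with respect to $\nu$, where
\[
(N_T)_{yv}(w)=\alpha_w\big(\mathcal{N}\cap\{\widetilde W\notin T,\ Y=y,\ V=v\}\big).
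\]
Since $\Hel$ is nonnegative and homogeneous of degree one, the definition of $\eps$ applied to the new attack gives $\int_T\Hel(m-N_T)\,d\nu\le\eps$. Also $|m-N_T|\le1$. Lemma~\ref{lem.matrix}(i) and Cauchy--Schwarz then give
\begin{equation}\label{eq.T}
\left|\int_TL_\lambda(m-N_T)\,d\nu\right|\le\Big(2\eps\int_Tu(\lambda)\,d\nu\Big)^{1/2}.
\end{equation}

Let $\Pi_k$ be the finite partition of $\mathcal{L}_j$ generated by the first $k$ sets of a countable base of open sets. These partitions refine one another and eventually separate any two distinct points. Fix $k$, and let $T$ be the union of a random family of cells of $\Pi_k$, each included independently with probability $\frac14$. Then $\E_T\int_Tu(\lambda)\,d\nu=\bar u/4$, so the mean of the right side of (\ref{eq.T}) is at most $\Theta/2$. Each $w$ lies in $T$ with probability $\frac14$. Averaging (\ref{eq.T}) and multiplying by $4$ therefore gives
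\begin{equation}\label{eq.avg}
\left|\int\E_T\Big[L_{\lambda(w)}\big(m(w)-N_T(w)\big)\,\Big|\,w\in T\Big]\,d\nu(w)\right|\le2\Theta .
\end{equation}
Given $w\in T$, each cell other than the cell of $w$ is left out of $T$ with probability $\frac34$. Thus $\E_T[N_T(w)\mid w\in T]=\frac34N^{(k)}(w)$, where
\[
N^{(k)}_{yv}(w)=\alpha_w\big(\mathcal{N}\cap\{\widetilde W\text{ and }w\text{ lie in different cells of }\Pi_k,\ Y=y,\ V=v\}\big).
\]
Because $\widetilde W\ne W$ on $\mathcal{N}$, we have $N^{(k)}\to N$ $\nu$-almost everywhere.

The geometric mean is concave. So $L_\lambda$ is concave in the diagonal entries when the other entries are fixed, and convex in the other entries when the diagonal is fixed. If $N=B$, then $N_T$ is diagonal, and Jensen's inequality with (\ref{eq.avg}) gives
\[
\int L_\lambda\big(m-\tfrac34N^{(k)}\big)\,d\nu\ge-2\Theta .
\]
If $N=C^\circ$, then $N_T$ has zero diagonal, and the same integral is at most $2\Theta$. The function $L_\lambda$ is continuous, and it is bounded uniformly in $\lambda$ on nonnegative matrices of total at most one. Letting $k\to\infty$ proves (\ref{eq.L12}).

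\paragraph{Step 5: Combining the estimates.}
Apply Lemma~\ref{lem.matrix}(ii) at each $w$. By (\ref{eq.gap}), (\ref{eq.L0}) and (\ref{eq.L12}),
\[
R-r\le\Big(\frac13+\frac83+4\Big)\Theta=7\sqrt{2\eps\bar u}.
\]
It remains to bound $\bar u$. We have $u(\lambda)\le1$, and $u(\lambda)\le1-\lambda_y^2\le2(1-\lambda_y)$ for every label $y$. Averaging these two bounds with weights $1-\tr m$ and $\tr m$ gives
\[
u(\lambda)\le(1-\tr m)+2(\tr m-m_{yy})\le(1-\tr m)+2(1-m_{y\bullet}).
\]
Choose $y$ to maximize $m_{y\bullet}$ and integrate. By (\ref{eq.basic}), $\bar u\le\alpha\{V\ne Y\}+2e(\alpha)\le r+2R$. Therefore
\[
R-r\le7\sqrt{2\eps(r+2R)}\le14\sqrt\eps\,\big(\sqrt R+\sqrt r\big).
\]
If $R=0$ there is nothing to prove. Otherwise we divide by $\sqrt R+\sqrt r$ and obtain $\sqrt R-\sqrt r\le14\sqrt\eps$. \qed

\subsection{Proof of Theorem~\ref{thm.layers}}
Choose $G_a$ with $2r\le1-\gamma_a$, and let $j>a$. Each $h_l$ is a function of $h_{l-1}$, and $V$ is a function of $h_a$. So under every attack,
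\[
I(Y;V\mid h_j)\le I(Y;h_a\mid h_j)=H(Y\mid h_j)-H(Y\mid h_a)=\sum_{l=a+1}^jI(Y;h_{l-1}\mid h_l)\le\kappa,
\]
where $\kappa=\kappa_{a+1}+\cdots+\kappa_n$. By (\ref{eq.HKL}), $\eps_j\le\kappa$. Theorem~\ref{thm.main} and $14\sqrt2<20$ give $\sqrt{2R_j}\le\sqrt{1-\gamma_a}+20\sqrt\kappa$. Hence $\gamma_b<1-2R_j$, and $F^{(j)}$ is $\gamma_b$-semirobust. \qed

\subsection{Proof of Theorem~\ref{thm.binary}}
We first record a rounding bound that holds for all $K$. For every Borel set $\Omega'\subseteq\Omega$,
\begin{equation}\label{eq.known}
R\le\D(\Omega\setminus\Omega')+\Big(2-\frac2K\Big)\max_{\alpha\in\mathcal{A}(\D|_{\Omega'})}e(\alpha).
\end{equation}
The rounding is the threshold scheme of~\cite{veldt,zhang}, and we verify it for general $\D$. Fix $p\in\mathcal{P}$. Draw a uniform label $J$ and an independent uniform $\theta\in(\frac12,1)$. At $w$, output the label $y$ with $p_y(w)>\theta$ if there is one, and output $J$ otherwise.

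Consider a sample $(x,y)$ and write $t=t_p(x,y)$. At every activation it can reach, each label other than $y$ has probability at most $1-t$. If $t\ge\frac12$, failure requires $\theta\ge t$ and $J\ne y$, which has probability $(2-2/K)(1-t)$. If $t<\frac12$, the readout is robustly correct when $\theta\ge1-t$ and $J=y$. It then fails with probability at most
\[
1-\frac{2t}K=\Big(2-\frac2K\Big)(1-t)-\Big(1-\frac2K\Big)(1-2t)\le\Big(2-\frac2K\Big)(1-t).
\]
Fubini's theorem and Lemma~\ref{lem.minimax} give (\ref{eq.known}).

Now let $K=2$ and $R>r$. By (\ref{eq.known}) with $\Omega'=\Omega$ and by (\ref{eq.basic}), some attack has $e(\alpha)=R$. Under this attack let $q_y(W)=\Pr(Y=y\mid W)$. Introduce a binary variable $Z$ with
\[
\Pr(Z=1\mid Y,V,W)=\frac{\min\{q_1(W),q_2(W)\}}{q_Y(W)}.
\]
Then $\Pr(Z=1)=2R$, and $Y$ is uniform given $W$ and $Z=1$. Moreover $\Pr(V\ne Y\mid Z=1)\le r/(2R)<\frac12$. Since $Z$ and $V$ are independent given $(Y,W)$, the chain rule and Fano's inequality give
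\begin{align*}
I(Y;V\mid W)=I(Y,Z;V\mid W)&\ge I(Y;V\mid W,Z)\\
&\ge2R\big(\ln2-H(Y\mid V,W,Z=1)\big)\ge2R\Big(\ln2-H_2\Big(\frac r{2R}\Big)\Big).
\end{align*}
Pinsker's inequality $\ln2-H_2(s)\ge2(\frac12-s)^2$ then gives $\iota_j\ge(R-r)^2/R\ge(\sqrt R-\sqrt r)^2$. When $R\le r$, the bound $\sqrt R\le\sqrt r+\sqrt{\iota_j}$ is immediate. The first example of Section~\ref{sec.tight} attains equality in the displayed inequality of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm.entropy}}
We may assume $r<1$. Apply (\ref{eq.known}) with $\Omega'=E$, and let $\alpha\in\mathcal{A}(\D|_E)$ attain the maximum. Extend $\alpha$ to an attack by using any Borel choice of perturbation outside $E$. The Hellman--Raviv inequality~\cite{hellman} states that $H(q)\ge2\ln2\,(1-\max_yq_y)$ for every probability vector $q$. Conditioning reduces entropy, and $V=Y$ on $E$, so
\[
\eta_j\ge H(V\mid W)\ge(1-r)\,H\big(Y\mid W,\ (\X,Y)\in E\big)\ge2\ln2\cdot e(\alpha).
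\]
Substituting into (\ref{eq.known}) gives $R\le r+(1-1/K)\,\eta_j/\ln2$. The second example of Section~\ref{sec.tight} attains equality, and it yields every admissible pair $(r,R)$ as $\sigma$ and $\tau$ vary. \qed

\end{document}
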